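\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the generalized entropy ergodic theorem]{A Short Proof of the Generalized Entropy Ergodic Theorem for Finite Nonhomogeneous Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} {\small Consider a finite nonhomogeneous Markov chain on windows of lengths $\phi(n)$, where $\sum_n e^{-\varepsilon\phi(n)}<\infty$ for every $\varepsilon>0$. Suppose that the average distance, over the $n$th window, from its transition matrices to a fixed irreducible transition matrix tends to zero. Wang and Yang proved that the state frequencies, the pair frequencies and the entropy density of the windows then converge almost everywhere and in $\mathcal L_1$. We obtain the three limits together from one likelihood ratio bound and the inequality $\log x\le x-1$. No law of large numbers, martingale theorem or ergodic theorem is used.}

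\medskip
\noindent{\bf Key words and phrases:} Nonhomogeneous Markov chains; entropy ergodic theorem; delayed sums; cross entropy

\medskip
\noindent{\bf MR Subject Classification:} 60F15, 60J10, 94A17.

\section{\bf Introduction}

Let $(\xi_k)_{k=0}^\infty$ be a Markov chain on $\mathbf X=\{1,\dots,b\}$ with an arbitrary initial distribution and transition matrices $P_k=(p_k(i,j))_{b\times b}$, where $P_k$ governs the step from $\xi_{k-1}$ to $\xi_k$. Write $\mu_k$ for the distribution of $\xi_k$. Fix nonnegative integers $a_n$ and $\phi(n)$ with $\phi(n)\to\infty$. After omitting finitely many $n$ we have $\phi(n)\ge1$. The $n$th \emph{window} is $W_n=(\xi_{a_n},\dots,\xi_{a_n+\phi(n)})$, and its distribution is $L_n(x)=\mathbb P(W_n=x)$. Throughout, we discard the null set on which $L_n(W_n)=0$ for some $n$. The \emph{generalized entropy density} is
\begin{equation}\label{f}
f_n=-\frac{\log L_n(W_n)}{\phi(n)}
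=-\frac1{\phi(n)}\Big\{\log\mu_{a_n}(\xi_{a_n})+\sum_{k=a_n+1}^{a_n+\phi(n)}\log p_k(\xi_{k-1},\xi_k)\Big\},
\end{equation}
with natural logarithms. The frequencies of pairs and of states in the window are
\begin{equation}\label{nu}
\nu_n(i,j)=\frac1{\phi(n)}\sum_{k=a_n+1}^{a_n+\phi(n)}\mathbf 1_{\{\xi_{k-1}=i,\ \xi_k=j\}},
\qquad m_n(i)=\sum_{j=1}^b\nu_n(i,j).
\end{equation}

The entropy ergodic theorem concerns the convergence of $f_n$ when $a_n=0$ and $\phi(n)=n$. For stationary ergodic sources on a finite alphabet it is due to Shannon \cite{Sh}, McMillan \cite{Mc} and Breiman \cite{Br}. Yang \cite{Y} proved it for finite nonhomogeneous chains such that $|p_k(i,j)-p(i,j)|$ tends to zero in Ces\`aro mean, where $P=(p(i,j))$ is an irreducible transition matrix.

For general $a_n$ the sums in \eqref{f} and \eqref{nu} are delayed sums; see Lai \cite{L} for the case of independent summands. Wang and Yang \cite{WY} extended Yang's theorem to this setting, and their result is Theorem 1 below. Related theorems on moving windows appear in Nair \cite{N} and in Hu and Wang \cite{HW}. The purpose of this paper is to give a simpler proof of the theorem of Wang and Yang under the same hypotheses.

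The proof in \cite{WY} starts with a strong law for conditionally centered delayed sums of possibly unbounded functions, obtained by exponential tilting and a second order expansion. This law is applied three times: to states, to pairs and to $\log p_k$. The state frequencies are identified by iterating an approximate stationarity equation and using the Ces\`aro convergence of the powers of $P$. Separate arguments treat the initial term of \eqref{f}, the averages of $p_k\log p_k$, and uniform integrability.

We replace these steps by two one-sided bounds on $f_n$, each proved in a few lines. Asymptotically, $f_n$ is at most the cross entropy of $\nu_n$ against \emph{any} positive transition matrix. It is also at least the cross entropy against an arbitrarily small perturbation of $P$, for a deterministic reason. So $P$ minimizes the cross entropy of every limit point of $(\nu_n)$. This determines the limit point and makes the two bounds meet. In particular, the fluctuations of the unbounded terms $\log p_k$ never have to be estimated.

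The ingredients have precedents. Lemma 1 is a form of the standard likelihood ratio bound; see Barron \cite{Ba} and Algoet and Cover \cite[Lemma 1]{AC}. Markov's inequality and the Borel--Cantelli lemma are also the starting point of \cite{WY}. Sandwiching the entropy density is the idea of \cite{AC}, where the two sides are evaluated by the ergodic theorem. Compactness combined with Gibbs' inequality is familiar from Wald's proof of the consistency of maximum likelihood \cite{Wa}. The principle that wrong frequencies make some likelihood ratio grow goes back at least to Schnorr and Stimm \cite{SS}, and Almarza and Figueira \cite{AF} proved a version for stationary irreducible Markov measures. Closest to our identification of the limit point is the work of Bienvenu, Gimbert and Pulari \cite[Theorem 2 and Lemma 3]{BGP}. For homogeneous chains with fair binary transitions, they bet according to a limit point of the transition frequencies, and then use vanishing divergence and uniqueness of the stationary distribution. What we add is the observation that, with the pathwise bound of Lemma 2, such an argument handles nonhomogeneous chains and moving windows and gives the entropy limit at the same time.

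Section 2 contains the two bounds and the equality case of Gibbs' inequality. Section 3 states and proves the theorem.

\section{\bf Some lemmas}

For a probability distribution $\nu$ on $\mathbf X\times\mathbf X$ and a nonnegative matrix $Q=(q(i,j))_{b\times b}$, define the cross entropy
\[
C(\nu,Q)=-\sum_{(i,j):\,\nu(i,j)>0}\nu(i,j)\log q(i,j)\ \in(-\infty,\infty].
\]
For fixed $\nu$ it is a continuous function of $Q$ with values in $(-\infty,\infty]$. If $Q$ is \emph{positive}, meaning that all its entries are positive, then it is continuous in $\nu$.

\begin{lem}
For every positive transition matrix $Q$ and every $t>0$,
\begin{equation}\label{upper}
\mathbb P\big[f_n\ge C(\nu_n,Q)+t\big]\le b\,e^{-t\phi(n)}.
\end{equation}
\end{lem}

\begin{proof}
For a word $x=(x_0,\dots,x_{\phi(n)})$ put $G(x)=\prod_{k=1}^{\phi(n)}q(x_{k-1},x_k)$. The rows of $Q$ sum to $1$, so $\sum_xG(x)=b$. Hence
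\[
E\,e^{\phi(n)[f_n-C(\nu_n,Q)]}=E\,\frac{G(W_n)}{L_n(W_n)}=\sum_{x:\,L_n(x)>0}G(x)\le b,
\]
and Markov's inequality gives \eqref{upper}.
\end{proof}

\begin{lem}
Let $P=(p(i,j))$ be a transition matrix and let $\delta>0$. Write $P+\delta$ for the matrix with entries $p(i,j)+\delta$. Then
\begin{equation}\label{lower}
f_n\ge C(\nu_n,P+\delta)-\frac1{\delta\phi(n)}\sum_{k=a_n+1}^{a_n+\phi(n)}\sum_{i,j}|p_k(i,j)-p(i,j)|.
\end{equation}
\end{lem}

\begin{proof}
For $x>0$ and $y\ge0$,
\[
\log x-\log(y+\delta)\le\frac{x-y-\delta}{y+\delta}\le\frac{|x-y|}{\delta}.
\]
Apply this in \eqref{f} with $x=p_k(\xi_{k-1},\xi_k)$ and $y=p(\xi_{k-1},\xi_k)$, and use $\log\mu_{a_n}(\xi_{a_n})\le0$.
\end{proof}

\begin{lem}[Gibbs]
Let $P=(p(i,j))$ and $R=(r(i,j))$ be transition matrices, let $m$ be a distribution on $\mathbf X$, and put $\nu(i,j)=m(i)r(i,j)$. If $C(\nu,P)\le C(\nu,R)$, then equality holds and $\nu(i,j)=m(i)p(i,j)$ for all $i,j$.
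\end{lem}

\begin{proof}
Let $A$ be the support of $\nu$. On $A$ we have $r>0$, so $C(\nu,R)$ is finite. Then $C(\nu,P)$ is finite too, so $p>0$ on $A$. By $\log x\le x-1$,
\[
0\le C(\nu,R)-C(\nu,P)=\sum_A\nu(i,j)\log\frac{p(i,j)}{r(i,j)}\le\sum_Am(i)p(i,j)-1\le0.
\]
All three inequalities are therefore equalities. The second gives $p=r$ on $A$, since $\log x=x-1$ only at $x=1$. The third gives $m(i)p(i,j)=0$ off $A$.
\end{proof}

\section{\bf The Main Results}

\begin{thm}[Wang and Yang \cite{WY}]
Let $(\xi_k)$, $(a_n)$ and $(\phi(n))$ be as in Section 1. Let $P=(p(i,j))_{b\times b}$ be an irreducible transition matrix, with unique stationary distribution $\pi=(\pi_1,\dots,\pi_b)$. Assume that
\begin{equation}\label{sum}
\sum_ne^{-\varepsilon\phi(n)}<\infty\qquad\text{for every }\varepsilon>0,
\end{equation}
and that
\begin{equation}\label{ces}
\lim_n\frac1{\phi(n)}\sum_{k=a_n+1}^{a_n+\phi(n)}|p_k(i,j)-p(i,j)|=0\qquad\text{for all }i,j\in\mathbf X.
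\end{equation}
Then, almost everywhere and in $\mathcal L_1$,
\begin{align*}
(i)\quad&\lim_nm_n(i)=\pi_i\quad\text{for all }i\in\mathbf X,\\
(ii)\quad&\lim_n\nu_n(i,j)=\pi_ip(i,j)\quad\text{for all }i,j\in\mathbf X,\\
(iii)\quad&\lim_nf_n=H:=-\sum_{i=1}^b\sum_{j=1}^b\pi_ip(i,j)\log p(i,j),
\end{align*}
where $0\log0=0$.
\end{thm}

\begin{rem}
This is Theorem 1 of \cite{WY} together with the $\mathcal L_1$ statement in Remark 4 there. In that paper $\phi(n)m_n(i)$, $\phi(n)\nu_n(i,j)$ and $f_n$ are written $S_{a_n,\phi(n)}(i;\omega)$, $S_{a_n,\phi(n)}(i,j;\omega)$ and $f_{a_n,\phi(n)}(\omega)$.
\end{rem}

\begin{rem}
The matrices $P_k$ and $P$ may have zero entries, $P$ may be periodic, and the windows may overlap in any way. Irreducibility enters the proof only through the uniqueness of $\pi$.
\end{rem}

\begin{proof}[Proof of Theorem 1]
By Lemma 1, \eqref{sum} and the Borel--Cantelli lemma, almost every $\omega$ satisfies
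\begin{equation}\label{bc}
\limsup_n\,[f_n-C(\nu_n,Q)]\le0
\end{equation}
for each of the countably many positive transition matrices $Q$ with rational entries. Fix such an $\omega$. Let $(\nu,f)$ be any subsequential limit of $(\nu_n,f_n)$ in the compact space $[0,1]^{b\times b}\times[0,\infty]$. To prove (ii) and (iii) at $\omega$, it suffices to show that $\nu(i,j)=\pi_ip(i,j)$ and $f=H$. Then (i) follows from (ii) by summing over $j$.

Write $\nu(i,j)=m(i)r(i,j)$, where $m(i)=\sum_j\nu(i,j)$ and $R=(r(i,j))$ is a transition matrix whose $i$th row is arbitrary if $m(i)=0$. Passing to the limit along the subsequence in \eqref{lower} and \eqref{bc}, and using \eqref{ces}, we get
\[
C(\nu,P+\delta)\le f\le C(\nu,Q)
\]
for every $\delta>0$ and every positive rational transition matrix $Q$. Such $Q$ are dense among all transition matrices, so we may let $\delta\downarrow0$ and $Q\to R$. This gives
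\begin{equation}\label{sandwich}
C(\nu,P)\le f\le C(\nu,R).
\end{equation}
By Lemma 3, $\nu(i,j)=m(i)p(i,j)$ and $f=C(\nu,P)$.

In any window, the number of steps starting at $j$ and the number ending at $j$ differ by at most one. Dividing by $\phi(n)$ and passing to the limit, we obtain
\[
m(j)=\sum_i\nu(i,j)=\sum_im(i)p(i,j).
\]
Thus $m=\pi$, whence $\nu(i,j)=\pi_ip(i,j)$ and $f=C(\nu,P)=H$. This proves convergence almost everywhere.

Finally, $m_n(i)$ and $\nu_n(i,j)$ lie in $[0,1]$. Also $f_n\ge0$, and Lemma 1 with $q(i,j)\equiv1/b$ gives $\mathbb P[f_n\ge\log b+t]\le be^{-t}$ for all $n$ and all $t>0$. The three sequences are therefore uniformly integrable, and so they converge in $\mathcal L_1$ as well.
\end{proof}

\begin{cor}[see \cite{Y} and {\cite[Corollary 3]{WY}}]
Let $P$ be an irreducible transition matrix such that $\frac1n\sum_{k=1}^n|p_k(i,j)-p(i,j)|\to0$ for all $i,j\in\mathbf X$. Then (i)--(iii) hold almost everywhere and in $\mathcal L_1$ for the windows $(\xi_0,\dots,\xi_n)$.
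\end{cor}

\begin{proof}
Take $a_n=0$ and $\phi(n)=n$ in Theorem 1.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} P.H. Algoet, T.M. Cover, A sandwich proof of the Shannon--McMillan--Breiman theorem, Ann. Probab., vol. 16, pp. 899--909, 1988.

\bibitem{AF} J. Almarza, S. Figueira, Normality in non-integer bases and polynomial time randomness, arXiv:1410.8594, 2014.

\bibitem{Ba} A.R. Barron, Logically Smooth Density Estimation, Ph.D. thesis, Stanford University, 1985.

\bibitem{BGP} L. Bienvenu, H. Gimbert, S. Pulari, A Markov-chain characterization of finite-state dimension and a generalization of Agafonov's theorem, arXiv:2510.18736, 2025.

\bibitem{Br} L. Breiman, The individual ergodic theorem of information theory, Ann. Math. Statist., vol. 28, pp. 809--811, 1957.

\bibitem{HW} P. Hu, Z. Wang, Some limit properties and the generalized AEP theorem for nonhomogeneous Markov chains, Ann. Appl. Math., vol. 34, pp. 269--284, 2018.

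\bibitem{L} T.L. Lai, Limit theorems for delayed sums, Ann. Probab., vol. 2, pp. 432--440, 1974.

\bibitem{Mc} B. McMillan, The basic theorems of information theory, Ann. Math. Statist., vol. 24, pp. 196--219, 1953.

\bibitem{N} R. Nair, On moving averages and asymptotic equipartition of information, Period. Math. Hungar., vol. 71, pp. 59--63, 2015.

\bibitem{SS} C.P. Schnorr, H. Stimm, Endliche Automaten und Zufallsfolgen, Acta Informatica, vol. 1, pp. 345--359, 1972.

\bibitem{Sh} C.E. Shannon, A mathematical theory of communication, Bell System Tech. J., vol. 27, pp. 379--423, 623--656, 1948.

\bibitem{Wa} A. Wald, Note on the consistency of the maximum likelihood estimate, Ann. Math. Statist., vol. 20, pp. 595--601, 1949.

\bibitem{WY} Z. Wang, W. Yang, The generalized entropy ergodic theorem for nonhomogeneous Markov chains, J. Theoret. Probab., vol. 29, pp. 761--775, 2016; arXiv:1501.03899.

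\bibitem{Y} W. Yang, The asymptotic equipartition property for a nonhomogeneous Markov information source, Probab. Engrg. Inform. Sci., vol. 12, pp. 509--518, 1998.

\end{thebibliography}

\end{document}
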